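# Network change point localisation under local differential privacy: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Berrett and Yu showed that network binary segmentation localises the change points of a dynamic network under both edge and bipartite node local differential privacy. We derive their two theorems from one short, self-contained argument. The main step compares the estimated split with the true change point on either side of it and adds the two resulting inequalities. This replaces the analysis of the population CUSUM curve. The privacy mechanisms enter only through a sub-Gaussian bound, so no covariance calculation or matrix concentration is needed. The argument also gives smaller localisation errors and, under node privacy, a weaker signal-to-noise ratio condition.

## 1 Introduction

When a network is observed repeatedly, one often wants to know the times at which its distribution changed. Under local differential privacy (LDP), these times must be inferred from data that their owners have already randomised. Li, Berrett and Yu [9] introduced this problem. Their main results, Theorems 3 and 4, show that the network binary segmentation (NBS) algorithm of Wang, Yu and Rinaldo [14] remains consistent under edge LDP and bipartite node LDP.

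The only proofs we know of rest on [14], which extends Venkatraman's analysis of the population CUSUM curve [11] to matrices. The edge result in [9] is an application of Theorem 1 of [14]. The node result retraces the proof of that theorem and imports its lemmas. It also needs the covariance matrix of the privatised data, computed separately in odd and even dimensions, and both scalar and matrix Bernstein inequalities.

None of these results is used here. Our contributions are as follows.

- We prove a deterministic localisation lemma (Lemma 6) for intervals that may contain several change points. Its proof is one identity applied twice. An induction and a Chernoff bound then give a guarantee for NBS with arbitrary sub-Gaussian inputs (Proposition 2).
- We deduce both theorems of [9] from this guarantee. For node LDP, the key observation is that the output probabilities of the mechanism are at most twice those of the uniform law on a cube (Lemma 5). In both theorems, the error term proportional to $\sqrt\Delta$ turns out to be unnecessary.
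- To cover both sides of the phase transition, we also give a brief joint proof of the two lower bounds of [9]. It is independent of the rest.

Several ingredients have precedents. The random intervals and the outline of the induction come from Fryzlewicz [4] and from [14]. Our identity is a bilinear form of the analysis-of-variance decomposition. For scalar data that decomposition is used in [2, 13], and [13] obtains errors inversely proportional to each squared jump. Moving observations across a split recalls Hartigan's exchange step for $k$-means [5], and Lemma 6 is a noise-tolerant counterpart of the known piecewise convexity of population gain functions [8]. The Gaussian comparison in Lemma 7 is standard [12, Section 6.2]. Sub-Gaussianity of the spherical analogue of the node mechanism is shown in [1]. The new step is the two-sided comparison, which localises using only the event already needed for detection.

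**Notation.** Matrices are treated as vectors, with Euclidean (Frobenius) inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A random vector $X$ is *$\sigma$-sub-Gaussian* if
$$\mathbb E\exp\langle u,X-\mathbb EX\rangle\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u.$$
For independent vectors, this property is preserved by concatenation and by sums $\sum_t w_tX_t$ with $\sum_t w_t^2=1$. We write $L=\log T$. The constants $c_0,c_1,\dots$, and those implicit in $\lesssim$, depend at most on the fixed constant $R$ of Section 4, which is called $C_R$ in [9].

### 1.1 Problem setup

An *inhomogeneous Bernoulli network* (IBN) is a symmetric random matrix in $\{0,1\}^{n\times n}$ with independent entries on and above the diagonal. In this case we set $n_1=n_2=n$. A *bipartite IBN* is a random matrix in $\{0,1\}^{n_1\times n_2}$ with independent rows and arbitrary dependence within each row.

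**Assumption 1.** The matrices $A(1),\dots,A(T)$ are independent IBNs, or independent bipartite IBNs, with means $\Theta(t)$. For some $K\ge1$ and $1=\eta_0<\eta_1<\dots<\eta_{K+1}=T+1$, the times at which $\Theta(t)\neq\Theta(t-1)$ are exactly $\eta_1,\dots,\eta_K$. Write
$$\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1}),\qquad \rho=\max_{t,i,j}\Theta_{ij}(t),\qquad \kappa_0=\min_{1\le k\le K}\frac{\|\Theta(\eta_k)-\Theta(\eta_k-1)\|}{\sqrt{n_1n_2}\,\rho}.$$

## 2 Network local differential privacy

Fix $\alpha\in(0,1)$. The data are divided into units, which are privatised in a fixed order. A unit with raw value $a$ is released through a kernel $Q(\cdot\mid a,z)$, where $z$ collects the earlier releases. The mechanism is $\alpha$-LDP if each of these kernels satisfies
$$Q(\cdot\mid a,z)\le \mathrm e^{\alpha}Q(\cdot\mid a',z)\quad\text{for all }a,a',z.$$
Under *edge $\alpha$-LDP*, the units are the entries $A_{ij}(t)$, $i\le j$, of the IBNs. Under *bipartite node $\alpha$-LDP*, they are the rows of the bipartite IBNs.

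*Randomised response* [16] flips a bit with probability $\pi=1/(1+\mathrm e^\alpha)$. We will use that $1-2\pi=\tanh(\alpha/2)\ge\alpha/3$.

## 3 Fundamental limits in consistent change point localisation

The benchmark for the main theorems is the following pair of lower bounds, which are Lemmas 1 and 2 of [9].

**Lemma 1.** *Fix $\rho\in(0,1]$, $\kappa_0\in(0,1/2]$ and $\Delta\le T/3$. Let $\mathcal P$ be the set of laws satisfying Assumption 1 with these parameters and $K=1$. Suppose that*
$$\kappa_0^2\rho^2\Delta(\mathrm e^\alpha-1)^2\le\begin{cases}1/(68n)&\text{under edge LDP},\\ 1/(20\sqrt{n_1})&\text{under bipartite node LDP}.\end{cases}$$
*Then every $\alpha$-LDP mechanism and every estimator $\widehat\eta$ satisfy $\sup_{P\in\mathcal P}\mathbb E|\widehat\eta-\eta_1(P)|\ge\Delta/12$.*

## 4 Consistent private network change point algorithms

For a sequence $X(1),\dots,X(T)$, let $\overline X_{s,e}$ be its average over $s<t\le e$. For $0\le s<t<e\le T$, its CUSUM statistic is
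$$\widetilde X^{(s,e)}(t)=\sqrt{\frac{(t-s)(e-t)}{e-s}}\,\big(\overline X_{s,t}-\overline X_{t,e}\big).$$
The weights in this linear combination sum to zero, and their squares sum to one. Given two input sequences $U$ and $V$, put
$$G(s,t,e)=\big\langle\widetilde U^{(s,e)}(t),\widetilde V^{(s,e)}(t)\big\rangle.$$

**Algorithm 1.** NBS$(s,e)$, with intervals $\{(\alpha_m,\beta_m)\}_{m=1}^M$ and threshold $\tau>0$. The first call is NBS$(0,T)$.

1. For each $m$, let $[s'_m,e'_m]=[s,e]\cap[\alpha_m,\beta_m]$. If this has no interior integer, set $a_m=-1$.
2. Otherwise, remove $\lfloor(e'_m-s'_m)/64\rfloor$ from each end to obtain the *working interval* $(s_m,e_m)$. Let $b_m$ maximise $G(s_m,t,e_m)$ over $s_m<t<e_m$, and let $a_m$ be the maximum.
3. Let $m^*$ maximise $a_m$. If $a_{m^*}>\tau$, report $b_{m^*}+1$ and call NBS$(s,b_{m^*})$ and NBS$(b_{m^*}+1,e)$.

The reported points, in increasing order, are $\widehat\eta_1,\dots,\widehat\eta_{\widehat K}$. The intervals are independent of the data. Their end points are independent and uniform on $\{1,\dots,T\}$, conditioned on every length being at most $R\Delta$, where $R>3/2$ is a constant.

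We make three discrete conventions explicit.

- The trimming is rounded down, as in [15]. No rounding is specified in [9].
- A split after time $b$ is reported as $b+1$, because $\eta_k$ is the first time of a new segment. The pseudocode in [9] reports $b$, which is off by one even for a perfect split.
- We take $\Delta\ge2$, so that $T\ge4$ and $L>1$. The theorems cannot hold as stated for $\Delta=1$, since no interval can then be split when $R<2$.

Both theorems are instances of the next result.

**Proposition 2.** *Let $U(1),\dots,U(T),V(1),\dots,V(T)$ be independent $\sigma$-sub-Gaussian vectors in $\mathbb R^N$ with $\mathbb EU(t)=\mathbb EV(t)=\mu(t)$. Suppose that $\mu$ has change points $\eta_1,\dots,\eta_K$, minimal spacing $\Delta$ and jumps $\kappa_k=\|\mu(\eta_k)-\mu(\eta_k-1)\|$. Set $\kappa=\min_{1\le k\le K}\kappa_k$ and*
$$\lambda=40R\sigma^2\big(\sqrt{NL}+L\big),\qquad\Lambda=2^{10}R^2\lambda.$$
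*If $5\Lambda\le\tau\le\kappa^2\Delta/32$, then with probability at least*
$$1-\exp\Big\{\log\frac T\Delta-\frac{M\Delta}{27RT}\Big\}-\frac1T,\tag{1}$$
*NBS returns $\widehat K=K$ points, and $|\widehat\eta_k-\eta_k|\le\Lambda/\kappa_k^2$ for every $k$.*

### 4.1 Edge $\alpha$-LDP

Each IBN is privatised by applying randomised response independently to the entries with $i\le j$ and extending the result symmetrically.

**Theorem 3** ([9, Theorem 3]). *There are constants $c_0,\dots,c_3>0$ for which the following holds. Take two independent sequences of IBNs satisfying Assumption 1 with the same means, and suppose that, for some $\xi>0$,*
$$\kappa_0^2\rho^2n\Delta\alpha^2\ge c_0\log^{2+\xi}(T).\tag{2}$$
*Run NBS on their privatised versions with $c_1n\log^{3/2}(T)<\tau<c_2\kappa_0^2n^2\rho^2\Delta\alpha^2$. Then, with probability at least (1), $\widehat K=K$ and*
$$\max_k|\widehat\eta_k-\eta_k|\le c_3\log(T)\bigg\{\frac{\sqrt\Delta}{\kappa_0n\rho\alpha}+\frac{\sqrt{\log T}}{\kappa_0^2\rho^2n\alpha^2}\bigg\}.$$

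Together with Lemma 1, this places the phase transition at $\kappa_0^2\rho^2n\Delta\alpha^2\asymp1$, up to logarithmic factors. In our proof, (2) serves only to make the range for $\tau$ non-empty. The proof also gives the smaller bound
$$\max_k|\widehat\eta_k-\eta_k|\lesssim\frac{\sqrt L/n+L/n^2}{\kappa_0^2\rho^2\alpha^2}.\tag{3}$$

### 4.2 Bipartite node $\alpha$-LDP

Rows are privatised independently by the $\ell_\infty$ mechanism of Duchi, Jordan and Wainwright [3]. Put $d=n_2$ and
$$\mathcal H=\Big\{z\in\{\pm1\}^d:\sum_jz_j\ge0\Big\},\qquad r=\frac{|\mathcal H|}{(1-2\pi)\binom{d-1}{\lfloor d/2\rfloor}}.$$
Given a row $a\in\{0,1\}^d$, draw independently signs $\tilde a_j$ with means $a_j$, a sign $S$ with mean $1-2\pi$, and a uniform point $\zeta\in\mathcal H$. Release
$$Z=rS\,(\tilde a_1\zeta_1,\dots,\tilde a_d\zeta_d).\tag{4}$$
Thus $Z$ is uniform on $\{z\in\{\pm r\}^d:\langle z,\tilde a\rangle\ge0\}$ with probability $1-\pi$, and uniform on the negative of that set otherwise. This is mechanism (12) of [9], where $r$ is called $B$.

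For even $d$, ties spoil the privacy guarantee of this mechanism [10], which can be restored by appending a zero column. The accuracy result below holds for either parity.

**Theorem 4** ([9, Theorem 4]). *There are constants $c_0,\dots,c_3>0$ for which the following holds. Take two independent sequences of bipartite IBNs satisfying Assumption 1 with the same means. Write $\ell=\log(Tn_1n_2)$ and suppose that, for some $\xi>0$,*
$$\kappa_0^2\rho^2\min\{\sqrt{n_1/n_2},\,n_1/n_2\}\Delta\alpha^2\ge c_0\ell^{2+\xi}.\tag{5}$$
*Run NBS on their privatised versions with*
$$c_1n_2\alpha^{-2}\ell^2\max\{\sqrt{n_1n_2},n_2\}<\tau<c_2\kappa_0^2n_1n_2\rho^2\Delta.$$
*Then, with probability at least (1), $\widehat K=K$ and*
$$\max_k|\widehat\eta_k-\eta_k|\le c_3\ell\bigg(\frac{\sqrt\Delta}{\kappa_0\rho\alpha}\sqrt{\frac{n_2}{n_1}}+\frac{\ell}{\kappa_0^2\rho^2\alpha^2}\max\Big\{\sqrt{\frac{n_2}{n_1}},\frac{n_2}{n_1}\Big\}\bigg).$$

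Here too the proof gives more. The lower limit for $\tau$ can be replaced by a constant multiple of $n_2\alpha^{-2}(\sqrt{n_1n_2L}+L)$, and (5) can be dropped whenever the resulting range is non-empty. The error satisfies
$$\max_k|\widehat\eta_k-\eta_k|\lesssim\frac{\sqrt{n_2L/n_1}+L/n_1}{\kappa_0^2\rho^2\alpha^2}.\tag{6}$$

The following lemma contains everything we need about the mechanism.

**Lemma 5.** *For any random row $a\in\{0,1\}^d$, the vector $Z$ in (4) has mean $\mathbb Ea$ and is $\sigma$-sub-Gaussian with $\sigma^2=8r^2\lesssim d/\alpha^2$.*

## 5 Conclusion

The two privacy models differ, for NBS, only in the size of the jumps and in a sub-Gaussian parameter. The table shows the required order of $\kappa_0^2\rho^2\Delta\alpha^2$, with logarithmic factors suppressed.

| | Necessary (Lemma 1) | Sufficient in [9] | Sufficient here |
|---|---|---|---|
| Edge LDP | $1/n$ | $1/n$ | $1/n$ |
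| Node LDP | $1/\sqrt{n_1}$ | $\max\{\sqrt{n_2/n_1},\,n_2/n_1\}$ | $\sqrt{n_2/n_1}$ |

Under node LDP, the gap identified in [9] becomes smaller when $n_2>n_1$, but a factor $\sqrt{n_2}$ remains.

# Supplementary material

Appendix B is the complete proof of Theorems 3 and 4. It does not use Appendix A.

## A Proof of the result in Section 3

**Proof of Lemma 1.** We combine the sign priors of [9] with the reduction to randomised response of [7].

Let $h=\kappa_0\rho$, and let $v$ be uniform on the vectors in $\{\pm1\}^{n_1}$ with $v_1=1$. Start from $\Theta_{ij}(t)=\rho-h$. For $t\le\Delta$, add $hv_iv_j$ in the edge case and $hv_i$ in the node case. In the node case, make all entries of a row equal. Each $v$ gives a law in $\mathcal P$ under which every unit is a single bit.

Given the earlier releases, a unit has two possible output laws, $Q_0$ and $Q_1$. By LDP, $Q'_a=(\mathrm e^\alpha Q_a-Q_{1-a})/(\mathrm e^\alpha-1)$ is a probability measure, and $Q_a=(1-\pi)Q'_a+\pi Q'_{1-a}$. All releases can therefore be simulated in order from the randomised responses of the bits. It suffices to treat that mechanism.

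Let $P_1$ be the law of the responses averaged over $v$, and let $P_0$ be their law without the perturbation. Under $P_0$ they are independent with a common mean $p\in[\pi,1-\pi]$, so
$$w:=\frac{\Delta(1-2\pi)^2h^2}{p(1-p)}\le\Delta h^2(\mathrm e^\alpha-1)^2.$$
Let $v'$ be an independent copy of $v$. For each unit $u$ of one network, let $\omega_u$ be the product of its perturbation signs under $v$ and $v'$. Then
$$1+\chi^2(P_1,P_0)=\mathbb E\prod_u(1+w\omega_u/\Delta)^\Delta\le\mathbb E\exp\Big(w\sum_u\omega_u\Big).$$
In the node case the right side is $\mathrm e^w\cosh^{n_1-1}(w)\le\exp(1/20+1/800)$. In the edge case, $\sum_u\omega_u$ is distributed as $(J^2+n)/2$, where $J$ is a sum of $n$ independent uniform signs. With $W$ standard normal, the right side is then
$$\mathrm e^{nw/2}\,\mathbb E\cosh^n(\sqrt w\,W)\le \mathrm e^{nw/2}(1-nw)^{-1/2}\le 68/67.$$
In both cases $\chi^2\le1/16$, so $\mathrm{TV}(P_1,P_0)\le1/8$.

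The same bound holds for the time reversal $P_2$ of $P_1$, whence $\mathrm{TV}(P_1,P_2)\le1/4$. The two change points are $T-2\Delta\ge\Delta$ apart. The risks under $P_1$ and $P_2$ therefore sum to at least $3\Delta/4$, which proves the claim. ∎

## B Proofs of results in Section 4

**Proof of Theorem 3.** Let $U$ be a privatised matrix. The form $\langle u,U\rangle$ is a combination of independent bits, with coefficients $u_{ii}$ and $u_{ij}+u_{ji}$ for $i<j$. The squares of these coefficients sum to at most $2\|u\|^2$. A bit is $\frac12$-sub-Gaussian by Hoeffding's lemma [6], so $U$ is $\sigma$-sub-Gaussian with $\sigma^2=1/2$.

The privatised means are $\pi+(1-2\pi)\Theta_{ij}(t)$. They have the same change points as $\Theta$, with $\kappa\ge\kappa_0n\rho\alpha/3$. For $N=n^2$ we get
$$\Lambda\lesssim n\sqrt L+L\lesssim nL^{3/2}.$$
Proposition 2 thus applies with $c_1$ large enough and $c_2=1/288$. It gives (3), which is bounded by the second term in the theorem for suitable $c_3$. ∎

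**Proof of Lemma 5.** In $\sum_{z\in\mathcal H}z_1$, points differing only in their first coordinate cancel. The remaining points have $z_1=1$ and $z_2+\dots+z_d\in\{-1,0\}$, and there are $\binom{d-1}{\lfloor d/2\rfloor}$ of them. By symmetry, $r\,\mathbb ES\,\mathbb E\zeta_j=1$ for every $j$, so $\mathbb EZ=\mathbb Ea$. This central binomial coefficient is of order $2^d/\sqrt d$, which gives $r\lesssim\sqrt d/\alpha$.

Given $\tilde a$ and $S$, the vector $Z$ is uniform on at least half of $\{\pm r\}^d$. Hence $\mathbb P(Z=z)\le2\cdot2^{-d}$ for every $z$. Let $Z'$ be an independent copy of $Z$. Jensen's inequality, the symmetry of $Z-Z'$ and the convexity of $\cosh$ give
$$\mathbb E\exp\langle u,Z-\mathbb EZ\rangle\le\mathbb E\cosh\langle u,Z-Z'\rangle\le\mathbb E\cosh\langle2u,Z\rangle.$$
Since $\cosh-1\ge0$, comparison with the uniform law bounds the right side by
$$1+2\Big(\prod_j\cosh(2ru_j)-1\Big)\le2\exp(2r^2\|u\|^2)-1\le\exp(4r^2\|u\|^2).\qquad∎$$

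**Proof of Theorem 4.** The rows are independent. By Lemma 5, the privatised matrices have means $\Theta(t)$ and are $\sigma$-sub-Gaussian with $\sigma^2\lesssim n_2/\alpha^2$. Here $N=n_1n_2$ and $\kappa^2=\kappa_0^2n_1n_2\rho^2$, and
$$\Lambda\lesssim n_2\alpha^{-2}\big(\sqrt{n_1n_2L}+L\big)\lesssim n_2\alpha^{-2}\ell^2\sqrt{n_1n_2}.$$
Proposition 2 thus applies with $c_1$ large enough and $c_2=1/32$. It gives (6), which is bounded by the second term in the theorem for suitable $c_3$. ∎

### B.1 Localisation and induction

Put $\nu_k=\eta_k-1$, so that $\nu_0=0$, $\nu_{K+1}=T$ and $\mu$ is constant on each $(\nu_k,\nu_{k+1}]$. We call $\nu_1,\dots,\nu_K$ the *breaks*. Let $\delta=1/(8R)<1/12$ and
$$g(s,t,e)=\|\widetilde\mu^{(s,e)}(t)\|^2=\frac{(t-s)(e-t)}{e-s}\,\|\overline\mu_{s,t}-\overline\mu_{t,e}\|^2.$$
We use two events.

- $\mathcal A$: for all $0\le s<t<e\le T$, we have $|G(s,t,e)-g(s,t,e)|\le\delta\,g(s,t,e)+\lambda$.
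- $\mathcal M$: for every break $\nu_k$, there is an $m$ with both $\nu_k-\alpha_m$ and $\beta_m-\nu_k$ in $[\Delta/4,3\Delta/4]$.

Lemma 7 shows that $\mathcal A\cap\mathcal M$ has probability at least (1). We work on this event throughout the present subsection.

**Lemma 6.** *Suppose that $(s,e)$ contains a break and that $e-s\le R\Delta$. Let $b$ maximise $G(s,\cdot,e)$, and let $p$ be a break in $(s,e)$ nearest to $b$. Then*
$$|b-p|\;g(s,b,e)\le16R^2\Delta\lambda.$$

*Proof.* Let $H(s,e)=(e-s)\langle\overline U_{s,e},\overline V_{s,e}\rangle$. Expanding the inner products gives $G(s,t,e)=H(s,t)+H(t,e)-H(s,e)$. Consequently, for $s<t<t'<e$,
$$G(s,t,e)-G(s,t',e)=G(s,t,t')-G(t,t',e).\tag{7}$$

There is nothing to prove if $b=p$. Reversing time if necessary, assume that $h=b-p>0$. Let $q$ be the first break in $(b,e)$, or $q=e$ if there is none. Adding a constant to $\mu$ does not affect $g$, so we compute $g$ as though $\mu=0$ on $(p,q]$. With this normalisation, set
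$$x=\|\overline\mu_{s,b}\|^2,\qquad y=\|\overline\mu_{b,e}\|^2.$$

*Moving the split to $p$.* By (7) and the maximality of $b$, we have $G(s,p,b)\le G(p,b,e)$. Also
$$g(s,p,b)=\frac{b-s}{p-s}\,hx\ge hx,\qquad g(p,b,e)=\frac{e-b}{e-p}\,hy\le hy.$$
On $\mathcal A$, it follows that
$$(1-\delta)x\le(1+\delta)y+2\lambda/h.\tag{8}$$

*Moving the split to $q$.* Suppose that $q<e$, and put $h'=q-b$. Since $h'\ge h$ and $h+h'\ge\Delta$, we have $h'\ge\Delta/2\ge4\delta(e-s)$. This time (7) gives $G(b,q,e)\le G(s,b,q)$, while
$$g(b,q,e)=\frac{e-b}{e-q}\,h'y\ge(1+4\delta)h'y,\qquad g(s,b,q)=\frac{b-s}{q-s}\,h'x\le(1-4\delta)h'x.$$
Note that $(1-\delta)(1+4\delta)\ge1+2\delta$ and $(1+\delta)(1-4\delta)\le1-2\delta$. Using $\mathcal A$ and $h'\ge h$, we obtain
$$(1+2\delta)y\le(1-2\delta)x+2\lambda/h.\tag{9}$$
If $q=e$, then $y=0$ and (9) holds trivially.

Adding (8) and (9) gives $\delta(x+y)\le4\lambda/h$. Therefore
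$$g(s,b,e)\le\frac{e-s}{4}\cdot2(x+y)\le\frac{2R\Delta\lambda}{\delta h}=\frac{16R^2\Delta\lambda}{h}.\qquad∎$$

**Proof of Proposition 2.** Let $\varepsilon_k=\Lambda/\kappa_k^2$ for $1\le k\le K$, and let $\varepsilon_0=\varepsilon_{K+1}=0$. The condition on $\tau$ gives $\varepsilon_k\le\Delta/160$ and $\lambda\le\kappa^2\Delta/160$. On $\mathcal A$ we have $g/2-\lambda\le G\le2g+\lambda$.

For $0\le i<j\le K+1$, say that a call NBS$(s,e)$ has *type* $(i,j)$ if
$$\nu_i-\varepsilon_i\le s\le\nu_i+\varepsilon_i+1\quad\text{and}\quad|e-\nu_j|\le\varepsilon_j.$$
Its *inner* breaks are $\nu_{i+1},\dots,\nu_{j-1}$. The only other breaks that can lie in $(s,e)$ are $\nu_i$ and $\nu_j$.

We show by induction on $j-i$ that such a call, with its descendants, makes one split within $\varepsilon_k$ of each inner break $\nu_k$ and no other split. This suffices, since the first call has type $(0,K+1)$.

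**Step 1.** *A working interval without an inner break has $a_m<\tau$.* On such an interval $\mu$ equals a constant $\mu_*$, except for at most $\varepsilon_i$ terms at distance $\kappa_i$ from $\mu_*$ and at most $\varepsilon_j$ terms at distance $\kappa_j$. The CUSUM weights sum to zero and have unit norm, so the Cauchy–Schwarz inequality gives
$$g(s_m,b_m,e_m)\le\sum_{s_m<t\le e_m}\|\mu(t)-\mu_*\|^2\le2\Lambda.$$
Thus $a_m\le4\Lambda+\lambda<\tau$. This settles the case $j=i+1$, and we now suppose that $j>i+1$.

**Step 2.** *A split is made.* Let $\nu_k$ be any inner break, and take the interval that $\mathcal M$ provides for it. We have $\alpha_m\ge\nu_i+\Delta/4>s-1$ and $\beta_m\le\nu_j-\Delta/4<e$, so this interval lies in $[s,e]$.

After trimming, it extends at least $\Delta/4-3\Delta/128\ge\Delta/5$ on each side of $\nu_k$, and it contains no other break. Hence $g(s_m,\nu_k,e_m)\ge\kappa_k^2\Delta/10$, and
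$$a_{m^*}\ge\kappa_k^2\Delta/20-\lambda>\kappa_k^2\Delta/32+\lambda>\tau.$$
The call therefore splits at $b=b_{m^*}$. Since $G\le2g+\lambda$, we also have
$$g(s_{m^*},b,e_{m^*})\ge\kappa_k^2\Delta/64\quad\text{for every inner break }\nu_k.\tag{10}$$

**Step 3.** *The split is accurate.* By Step 1, $(s_{m^*},e_{m^*})$ contains an inner break. If it also contained $\nu_i$, its length would exceed $\Delta$. Trimming would then force $s_{m^*}\ge s+\lfloor\Delta/64\rfloor\ge\nu_i$, because $\nu_i-s$ is an integer not exceeding $\Delta/160$. This is a contradiction, and $\nu_j$ is excluded in the same way.

The break in this interval nearest to $b$ is thus an inner break $\nu_k$. Lemma 6 and (10) give
$$|b-\nu_k|\le2^{10}R^2\lambda/\kappa_k^2=\varepsilon_k.$$
The calls NBS$(s,b)$ and NBS$(b+1,e)$ have types $(i,k)$ and $(k,j)$, which completes the induction. ∎

### B.2 Probability bounds

**Lemma 7.** *In the setting of Proposition 2,*
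$$\mathbb P(\mathcal A^c)\le\frac1T\quad\text{and}\quad\mathbb P(\mathcal M^c)\le\frac T\Delta\exp\Big(-\frac{M\Delta}{27RT}\Big).$$

*Proof.* Fix $(s,t,e)$ and drop it from the notation. The vectors $X=\widetilde U-\widetilde\mu$ and $Y=\widetilde V-\widetilde\mu$ are independent, centred and $\sigma$-sub-Gaussian, and
$$G-g=\langle\widetilde\mu,X+Y\rangle+\langle X,Y\rangle.$$
By the Chernoff bound, with probability at least $1-2T^{-4}$,
$$|\langle\widetilde\mu,X+Y\rangle|\le4\sigma\sqrt{gL}\le\delta g+32R\sigma^2L.$$

Let $W$ be an independent standard Gaussian vector in $\mathbb R^N$. For $|z|\le1/2$,
$$\mathbb E\,\mathrm e^{z\langle X,Y\rangle/\sigma^2}\le\mathbb E\,\mathrm e^{z^2\|X\|^2/(2\sigma^2)}=\mathbb E\,\mathrm e^{z\langle X,W\rangle/\sigma}\le\mathbb E\,\mathrm e^{z^2\|W\|^2/2}=(1-z^2)^{-N/2}\le\mathrm e^{Nz^2}.$$
Take $z=\pm L/(\sqrt{NL}+2L)$, so that $Nz^2\le L$. By Markov's inequality, with probability at least $1-2T^{-4}$,
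$$|\langle X,Y\rangle|\le5\sigma^2\big(\sqrt{NL}+2L\big).$$
The two bounds sum to at most $\delta g+\lambda$. A union bound over the $\binom{T+1}{3}\le T^3/6$ triples proves the first claim.

For the second claim, at most $T(2R\Delta+1)\le3R\Delta T$ pairs of end points satisfy the length restriction. The range $[\Delta/4,3\Delta/4]$ contains at least $\lfloor\Delta/2\rfloor\ge\Delta/3$ integers. For a given break, at least $\Delta^2/9$ pairs therefore meet the condition in $\mathcal M$. All of them lie in $\{1,\dots,T\}^2$ and have length at most $3\Delta/2<R\Delta$.

Each of the $M$ independent draws thus succeeds for that break with probability at least $\Delta/(27RT)$. A union bound over the $K\le T/\Delta$ breaks finishes the proof. ∎
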